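\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\DeclareMathOperator{\opt}{opt}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\IMDP}{\ensuremath{\mathrm{IM}^{\mathrm{dp}}}}
\newcommand{\PIMDP}{\ensuremath{\mathrm{pIM}^{\mathrm{dp}}}}
\newcommand{\IIMDP}{\ensuremath{\mathrm{iIM}^{\mathrm{dp}}}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Hardness of Demographic Parity\\ in Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence maximization under demographic parity asks for a seed set that spreads information widely while reaching the same fraction of every community. The main hardness theorem of Becker, D'Angelo, and Ghobadi (AAAI 2023) states that this problem cannot be approximated within any factor unless $\PP=\NP$, even if parity may be violated multiplicatively or additively. We prove both versions in a few lines, using the plain incidence graph of a \textsc{Set Cover} instance. The reduction has no gadgets and does not depend on the approximation parameters. It also closes a gap in the original argument. The same paper claims a constant-factor bi-criteria algorithm for a randomized variant of the problem. By a separate reduction, we show that no such algorithm exists unless $\PP=\NP$, already for two communities.
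\end{abstract}

\section{Introduction}
A campaign on a social network usually starts from a few selected users and relies on them to pass the message on. Choosing these \emph{seeds} so as to reach many people is the \emph{influence maximization} problem~\cite{KKT15}. A large total audience, however, may hide the fact that some groups are hardly reached. Becker, D'Angelo, and Ghobadi~\cite{BDG23} therefore impose \emph{demographic parity} as a constraint: the expected fraction of reached users must be the same in all communities.

Their main hardness theorem says that this constraint rules out every approximation guarantee, and that tolerating a fixed amount of unfairness does not help. The proof attaches a clique and two sets of padding nodes to a \textsc{Set Cover} instance. The sizes of these parts are tuned so that a cover just meets the tolerance, with one tuning for multiplicative and another for additive violations. Is any of this machinery needed?

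\subsection{Our contribution}
We show that it is not. If every element of the \textsc{Set Cover} instance is a community of its own, then all coverages are $0$ or $1$, and approximate parity is the same as exact parity. This gives Theorems~4.1 and~4.2 of~\cite{BDG23} for the full range of parameters.\footnote{Statement numbers refer to the arXiv version of~\cite{BDG23}.} The proofs open Section~\ref{sec:det} and use only the $\NP$-hardness of \textsc{Set Cover}. They also supply a step that is missing in~\cite{BDG23}, namely that the optimum is positive whenever a cover exists.

The remaining results are complements, on which the short proof does not depend. The original instances have only two communities, although the theorems make no such restriction. Lemma~\ref{lem:two} gives a short proof of the two-community statement that the original reductions address.

Theorem~5.1 of~\cite{BDG23} claims a $(1-1/e,1-1/e)$-approximation algorithm for the variant in which seeds are drawn independently at random. We give no proof of that claim, because it is false unless $\PP=\NP$. In Section~\ref{sec:rand} we rule out all constant bi-criteria guarantees for both randomized variants, with two communities. This is the only place where we need the PCP theorem. Section~\ref{sec:alg} shows where the proposed algorithm fails.

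\subsection{Related Work}
Kempe, Kleinberg, and Tardos~\cite{KKT15} use the incidence graph of a \textsc{Set Cover} instance to show that influence maximization is $\NP$-hard. Our first reduction uses their graph unchanged. Fish et al.~\cite{Fish19} adapt this graph to the maximin criterion, where a single poorly reached node determines the objective. Krause et al.~\cite{KMGG08} obtain inapproximability of max-min submodular optimization by introducing one function per covering constraint.

The closest precedent for our choice of communities is due to Asudeh et al.~\cite[Lemma~1(c)]{ABDS20}, who study maximum coverage with equally many covered elements of each color. They introduce one color per element of a regular exact cover instance and exclude every finite multiplicative violation. Our proof carries this one-group-per-element idea over to influence maximization. With singleton communities it needs neither exact covers nor regularity, and it also handles every additive violation below $1$. We are not aware of an earlier proof of the theorems of~\cite{BDG23} along these lines.

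Becker et al.~\cite{BDGG22} introduce randomized seeding for the maximin criterion. Our results do not affect their algorithms. The reduction in Section~\ref{sec:rand} follows the known connection between \textsc{Label Cover} and \textsc{Red-Blue Set Cover}, see Carr et al.~\cite{CDKM00}, and uses the standard random decoding of label lists. Bhaskara et al.~\cite{BCMV11} study a related ratio version of \textsc{Label Cover}. The device of a common target that all useful seeds reach, which we use in Lemma~\ref{lem:two} and Theorem~\ref{thm:rand}, is borrowed from the additive reduction of~\cite{BDG23}.

\section{Preliminaries}

\paragraph{Information Diffusion.}
Let $G=(V,E)$ be a directed graph with a probability on each edge. In the \emph{Independent Cascade (IC) model}, each edge is kept independently with its probability, and a seed set $S\subseteq V$ reaches all nodes that are reachable from it along kept edges, including $S$ itself. We write $\sigma_v(S)$ for the probability that $v$ is reached, and call $\sigma(S):=\sum_{v\in V}\sigma_v(S)$ the \emph{spread}. In all our instances every edge has probability $1$, so diffusion is just reachability. The IC model is a special case of the Triggering model of~\cite{KKT15}, so our lower bounds hold there as well.

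\paragraph{Communities.}
A \emph{community structure} $\CCC$ is a family of non-empty subsets of $V$. As in~\cite{BDG23}, they are not required to be disjoint or to cover $V$. The \emph{coverage} of $C\in\CCC$ is $\sigma_C(S):=\frac1{|C|}\sum_{v\in C}\sigma_v(S)$.

\section{Influence Maximization under Demographic Parity}
We recall the problems and approximation notions of~\cite{BDG23}. An instance consists of $G$, $\CCC$, and an integer budget $k$.

\paragraph{Requiring Demographic Parity.}
We call a solution \emph{fair} if it gives all communities the same coverage. The deterministic problem is
\[
\max\{\sigma(S): S\subseteq V,\ |S|\le k,\ S\text{ is fair}\}. \tag{\IMDP}
\]
The empty set is fair, and it is the only set of spread $0$.

\paragraph{Fairness via Randomization.}
In \PIMDP, a solution is a distribution $p$ over seed sets with $\mathbb{E}_{S\sim p}|S|\le k$. Algorithms output it as a list of sets with their probabilities. Spread and coverage are replaced by their expectations, denoted by $\sigma(p)$ and $\sigma_C(p)$. In \IIMDP, the distribution must pick each node $v$ independently with some probability $x_v$, and algorithms output the vector $x$. Thus every solution of \IMDP{} is a solution of \IIMDP, and every solution of \IIMDP{} is a solution of \PIMDP.

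\paragraph{Approximation Algorithms.}
For each problem, $\opt$ is the largest spread of a fair solution. Let $\alpha,\beta\in(0,1]$ and $\eps\in[0,1)$. A solution within the budget is \emph{$\beta$-feasible} if $\sigma_C\ge\beta\sigma_{C'}$ for all $C,C'\in\CCC$. It is \emph{$\eps^+$-feasible} if $|\sigma_C-\sigma_{C'}|\le\eps$ for all $C,C'\in\CCC$. An \emph{$(\alpha,\beta)$-approximation algorithm} returns, in polynomial time, a $\beta$-feasible solution of spread at least $\alpha\cdot\opt$. An \emph{$(\alpha,\eps)^+$-approximation algorithm} does the same with an $\eps^+$-feasible solution.

\section{Hardness Results}

\subsection{Hardness of \texorpdfstring{\IMDP}{IMDP}}\label{sec:det}
In \textsc{Set Cover}, the input consists of non-empty sets $D_1,\dots,D_\mu$ with union $U$ and an integer $1\le k\le\mu$. Deciding whether at most $k$ of the sets cover $U$ is $\NP$-hard~\cite{Kar72}.

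\begin{theorem}[{\cite[Theorem~4.1]{BDG23}}]\label{thm:mult}
Let $\alpha,\beta\in(0,1]$. If \IMDP{} has an $(\alpha,\beta)$-approximation algorithm, then $\PP=\NP$.
\end{theorem}
\begin{proof}
Given a \textsc{Set Cover} instance, create a node for each set and for each element, and an edge of probability $1$ from each set to each of its elements. The communities are the singletons $\{u\}$ for $u\in U$, and the budget is $k$. Let $S$ be the output of the algorithm. We show that $S\ne\emptyset$ if and only if a cover by at most $k$ sets exists.

If such a cover exists, seeding its sets gives every community coverage $1$. Hence $\opt>0$, and so $S\neq\emptyset$.

Conversely, let $S\ne\emptyset$. Every node reaches an element, so some community has coverage $1$. Then every community has coverage at least $\beta>0$, which means that $S$ reaches every element. Replacing each element in $S$ by a set containing it yields a cover by at most $k$ sets.
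\end{proof}

The same instance settles the additive case.

\begin{theorem}[{\cite[Theorem~4.2]{BDG23}}]\label{thm:add}
Let $\alpha\in(0,1]$ and $\eps\in[0,1)$. If \IMDP{} has an $(\alpha,\eps)^+$-approximation algorithm, then $\PP=\NP$.
\end{theorem}
\begin{proof}
In the previous proof, replace ``at least $\beta>0$'' by ``at least $1-\eps>0$''.
\end{proof}

The proofs use only that $\alpha$, $\beta$, and $1-\eps$ are positive, so these parameters may depend on the input. They also remain valid if $\opt$ is replaced by the largest spread of a $\beta$-feasible or $\eps^+$-feasible set, since that value is at least $\opt$.

\paragraph{Comparison with the Original Reduction.}
It matters that a cover yields an \emph{exactly} fair set. The instance in the proof of~\cite[Theorem~4.1]{BDG23} is partitioned into communities $C_1,C_2$ with no edges between them. In the notation used there, one seed in $C_2$ already gives $\sigma_{C_2}\ge\lambda B$, and the remaining budget gives $\sigma_{C_1}\le B/\lambda$. Here $B>0$, and $\lambda\ge2$ whenever $\beta<1$. So no non-empty set is fair, and $\opt=0$ whether or not a cover exists. An approximation algorithm may therefore return $\emptyset$ on all these instances. The additive proof likewise exhibits only an approximately fair set.

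What these reductions address is the hardness of finding a non-empty approximately fair set when there are two communities. This, too, has a short proof.

\begin{lemma}\label{lem:two}
Fix a rational $\beta\in(0,1)$ and let $\eps:=1-\beta$. Deciding whether there is a non-empty $\beta$-feasible seed set is $\NP$-hard, even if $\CCC$ is a partition of $V$ into two communities. The same holds for $\eps^+$-feasible sets.
\end{lemma}
\begin{proof}
In the graph of Theorem~\ref{thm:mult}, replace each element by $T:=\lceil\mu/(1-\beta)\rceil$ copies. Let $t:=k+T|U|$. Since $t/\beta\ge\mu+T|U|$, we can add isolated nodes until there are exactly $\lfloor t/\beta\rfloor$ nodes. These form $C_1$, and $t-1<\beta|C_1|\le t$. Finally, add a node $z$ with an edge from every other node, and let $C_2:=\{z\}$.

A non-empty set $S$ has $\sigma_{C_2}(S)=1$. Both notions of feasibility thus amount to $\sigma_{C_1}(S)\ge\beta$, that is, to reaching at least $t$ nodes of $C_1$. A cover, extended to exactly $k$ sets, achieves this. Conversely, if the sets in $S$ miss an element, then $S$ reaches at most $k+T(|U|-1)<t$ nodes of $C_1$.
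\end{proof}

\subsection{Hardness of \texorpdfstring{\PIMDP}{pIMDP} and \texorpdfstring{\IIMDP}{iIMDP}}\label{sec:rand}
The argument for Theorem~\ref{thm:mult} does not apply to distributions, whose coverages need not be $0$ or $1$. We therefore start from a gap problem.

A \textsc{Label Cover} instance consists of a bipartite multigraph $(W,F)$ with $F\neq\emptyset$, an alphabet $[q]=\{1,\dots,q\}$, and a relation $R_e\subseteq[q]^2$ for each edge $e=(w,w')\in F$. A labeling $f:W\to[q]$ \emph{satisfies} $e$ if $(f(w),f(w'))\in R_e$. The \emph{value} of the instance is the largest fraction of edges satisfied by one labeling. The PCP theorem~\cite{AS98,ALMSS98} and parallel repetition~\cite{Raz98} give the following: \emph{for every $\delta>0$ there is a $q$ such that it is $\NP$-hard to distinguish instances of value $1$ from instances of value at most $\delta$.}

\begin{theorem}\label{thm:rand}
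Let $\alpha,\beta\in(0,1]$. If any of \IMDP, \IIMDP, and \PIMDP{} has an $(\alpha,\beta)$-approximation algorithm, then $\PP=\NP$. This holds even if all edge probabilities are $1$ and $\CCC$ is a partition of $V$ into two communities.
\end{theorem}
\begin{proof}
By decreasing $\alpha$ and $\beta$, we may assume that they are rational. Let $\ell:=\lceil6/\beta\rceil$ and $T:=\lceil1/(\alpha\beta)\rceil$. Take a \textsc{Label Cover} instance for $\delta:=\ell^{-3}$, and set $k:=|F|$. We create
\begin{itemize}
\item a \emph{choice node} $(e,a,b)$ for each $e\in F$ and $(a,b)\in R_e$,
\item a block $B_e$ of $3T$ nodes for each $e\in F$,
\item a block $A_{w,a}$ of $T\deg(w)$ nodes for each $w\in W$ and $a\in[q]$, and
\item a block $Z$ of $(T+1)k$ nodes.
\end{itemize}
For $e=(w,w')$, the choice node $(e,a,b)$ has an edge to every node of $B_e\cup A_{w,a}\cup A_{w',b}\cup Z$. There are no other edges. The choice nodes and the blocks $B_e$ form $C_1$, and the other blocks form $C_2$. We pad the smaller community with isolated nodes until $|C_1|=|C_2|$. Let $r_i(S)$ be the number of nodes of $C_i$ reached from $S$. Then $\sigma=r_1+r_2$, and feasibility can be tested on $r_1,r_2$ in place of the coverages.

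(i) Suppose that a labeling satisfies all edges, and seed the $k$ choice nodes that agree with it. Then $r_1=k+3Tk$ and $r_2=2Tk+(T+1)k$, so this set is fair. Hence $\opt\ge6Tk$ in all three problems, and the output of the algorithm has spread at least $6\alpha Tk\ge6k/\beta$.

(ii) Suppose that the value is at most $\delta$. We claim that every $S\subseteq V$, of any size, satisfies
\begin{equation}\label{eq:key}
r_1(S)\le|S|+\frac\beta2\,r_2(S).
\end{equation}
Let $F'$ be the set of edges that have a choice node in $S$. Then $r_1(S)\le|S|+3T|F'|$, so we may assume $F'\ne\emptyset$. Let $\Lambda_w$ be the set of labels that the choice nodes in $S$ assign to $w$. For $e=(w,w')$, put $s_e:=|\Lambda_w|+|\Lambda_{w'}|$. The set $S$ reaches $Z$ and every $A_{w,a}$ with $a\in\Lambda_w$, so
\[
r_2(S)\ge Tk+T\sum_{w\in W}\deg(w)|\Lambda_w|=T\Big(k+\sum_{e\in F}s_e\Big).
\]
At most $\sum_e s_e/\ell$ edges have $s_e>\ell$. To count the other edges of $F'$, label each $w$ independently and uniformly from $\Lambda_w$, or arbitrarily if $\Lambda_w=\emptyset$. An edge $e\in F'$ with $s_e\le\ell$ is satisfied with probability at least $\ell^{-2}$. No labeling satisfies more than $\delta k$ edges, so there are at most $\ell^2\delta k=k/\ell$ such edges. Altogether,
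\[
3T|F'|\le\frac{3T}{\ell}\Big(k+\sum_{e\in F}s_e\Big)\le\frac3\ell\,r_2(S)\le\frac\beta2\,r_2(S),
\]
which proves~\eqref{eq:key}.

Now let $p$ be a $\beta$-feasible solution of any of the three problems, viewed as a distribution. Taking expectations in~\eqref{eq:key} and using $\beta r_2(p)\le r_1(p)$ gives $r_1(p)\le k+r_1(p)/2$. Hence $r_1(p)\le2k$ and $r_2(p)\le2k/\beta$, so $\sigma(p)\le4k/\beta$.

The spread of the output thus separates (i) from (ii), and it can be computed in polynomial time. This is clear for a set or a list of sets. For a vector $x$, we have $\sigma_v(x)=1-\prod_u(1-x_u)$, where $u$ ranges over $v$ and its in-neighbors.
\end{proof}

\section{Consequences for Algorithms for \texorpdfstring{\IIMDP}{iIMDP}}\label{sec:alg}
Theorem~5.1 of~\cite{BDG23} concerns the problem apx-\IIMDP, in which the expectation over the diffusion is replaced by an average over sampled subgraphs. If all edge probabilities are $1$, then every sample is $G$ itself, and apx-\IIMDP{} coincides with \IIMDP. Theorem~\ref{thm:rand} therefore gives the following.

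\begin{corollary}
Unless $\PP=\NP$, there is no $(1-1/e,1-1/e)$-approximation algorithm for apx-\IIMDP.
\end{corollary}

The specific algorithm of~\cite{BDG23} fails without any complexity assumption. Take nodes $u_1,u_2,v$, edges $(u_1,v)$ and $(u_2,v)$ of probability $1$, all three singleton communities, and $k=2$. Seeding $u_1$ and $u_2$ is fair and has spread $3$. However, the linear program in~\cite[Lemma~5.3]{BDG23} requires
\[
x_{u_1}=x_{u_2}=x_{u_1}+x_{u_2}+x_v,
\]
and its only non-negative solution is $x=0$. The analysis breaks in two places. The linear program does not model the truncation at $1$ in the surrogate coverage functions. Moreover, the proof of~\cite[Lemma~5.2]{BDG23} treats an optimal fair solution as feasible for the surrogate problem, although equal coverages need not give equal surrogate coverages.

\section{Conclusion}
The bi-criteria hardness of \IMDP{} follows directly from \textsc{Set Cover}: with one community per element, a non-empty seed set is approximately fair precisely when it reaches every element. One instance serves for all multiplicative and additive tolerances. For constant multiplicative tolerances, the hardness persists with two communities and with randomized seeding, although our proof of this extension relies on the PCP theorem.

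\begin{thebibliography}{KMGG08}

\bibitem[ABDS20]{ABDS20}
Abolfazl Asudeh, Tanya Berger-Wolf, Bhaskar DasGupta, and Anastasios Sidiropoulos.
\newblock Maximizing coverage while ensuring fairness: a tale of conflicting objectives.
\newblock {\em arXiv:2007.08069}, 2020.

\bibitem[ALM+98]{ALMSS98}
Sanjeev Arora, Carsten Lund, Rajeev Motwani, Madhu Sudan, and Mario Szegedy.
\newblock Proof verification and the hardness of approximation problems.
\newblock {\em J. ACM}, 45(3):501--555, 1998.

\bibitem[AS98]{AS98}
Sanjeev Arora and Shmuel Safra.
\newblock Probabilistic checking of proofs: a new characterization of NP.
\newblock {\em J. ACM}, 45(1):70--122, 1998.

\bibitem[BCMV11]{BCMV11}
Aditya Bhaskara, Moses Charikar, Rajsekar Manokaran, and Aravindan Vijayaraghavan.
\newblock On quadratic programming with a ratio objective.
\newblock {\em arXiv:1101.1710}, 2011.

\bibitem[BDG23]{BDG23}
Ruben Becker, Gianlorenzo D'Angelo, and Sajjad Ghobadi.
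\newblock On the cost of demographic parity in influence maximization.
\newblock In {\em AAAI2023}, 2023. Full version: arXiv:2302.13110.

\bibitem[BDGG22]{BDGG22}
Ruben Becker, Gianlorenzo D'Angelo, Sajjad Ghobadi, and Hugo Gilbert.
\newblock Fairness in influence maximization through randomization.
\newblock {\em J. Artif. Intell. Res.}, 73:1251--1283, 2022.

\bibitem[CDKM00]{CDKM00}
Robert~D. Carr, Srinivas Doddi, Goran Konjevod, and Madhav Marathe.
\newblock On the red-blue set cover problem.
\newblock In {\em SODA2000}, pages 345--353, 2000.

\bibitem[FBdb+19]{Fish19}
Benjamin Fish, Ashkan Bashardoust, danah boyd, Sorelle~A. Friedler, Carlos Scheidegger, and Suresh Venkatasubramanian.
\newblock Gaps in information access in social networks.
\newblock In {\em WWW2019}, pages 480--490, 2019.

\bibitem[Kar72]{Kar72}
Richard~M. Karp.
\newblock Reducibility among combinatorial problems.
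\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[KKT15]{KKT15}
David Kempe, Jon Kleinberg, and \'Eva Tardos.
\newblock Maximizing the spread of influence through a social network.
\newblock {\em Theory of Computing}, 11:105--147, 2015.

\bibitem[KMGG08]{KMGG08}
Andreas Krause, H.~Brendan McMahan, Carlos Guestrin, and Anupam Gupta.
\newblock Robust submodular observation selection.
\newblock {\em J. Mach. Learn. Res.}, 9:2761--2801, 2008.

\bibitem[Raz98]{Raz98}
Ran Raz.
\newblock A parallel repetition theorem.
\newblock {\em SIAM J. Comput.}, 27(3):763--803, 1998.

\end{thebibliography}
\end{document}
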